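# The exact accuracy of two-layer neural networks for the Poisson equation in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately two-layer neural networks can solve the Poisson equation with Neumann boundary condition on $[0,1]^d$, when $d$ is large and the source is a Barron function. For every integer $k$, the error of the best network of width $m$, with $d^k\ll m\ll d^{k+1}$, converges as $d\to\infty$. We compute the limit for a source made of one neuron and for the worst source in the Barron ball. Weights and activation functions are unrestricted. The limits are positive for every $k$, so no polynomial bound on the width exists. Outside a sequence of threshold accuracies, the width needed for accuracy $\varepsilon$ has exact order $d^{k(\varepsilon)}$, where $k(\varepsilon)\sim\log\varepsilon/\log\gamma$ for an explicit constant $\gamma$. The same staircase governs the infinite width problem of Dus and Ehrlacher and bounds from below the training time of their gradient curves. The method also gives the limiting two-layer error of all permutation-invariant functions bounded in $H^1$.

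## 1 Introduction

### 1.1 Literature review

The case for solving high-dimensional partial differential equations with two-layer networks rests on two facts. First, a superposition of neurons or plane waves with bounded total mass can be approximated by $m$ of them with error $O(m^{-1/2})$ in any dimension [1]. Second, some solution operators preserve such superpositions. Lu, Lu and Wang [13] proved this for the Neumann problem on the cube, with the mass measured in the tensor cosine basis. Dus and Ehrlacher [6] built on this result to study the training of an infinitely wide network, and showed that a convergent gradient curve has an optimal limit.

The cosine basis diagonalizes the equation, but a neuron with a typical direction has a very large norm in it. Three questions follow.

- **If the source is a small network, is the solution close to a small network?** Positive results on the whole space are given in [3, 8], and quasi-polynomial upper bounds for variable coefficients in [4]. With a boundary, exact Barron regularity can fail for Dirichlet data [8, 17]. On half-spaces and planar rectangles, this failure costs only a logarithm of the accuracy [17]. These works do not give the dependence on $d$ for the problem of [6, 13].

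- **What can a network of polynomial width represent?** Depth separation theorems construct functions which it cannot approximate, under various measures and sometimes under bounds on the weights [2, 5, 9, 15, 16]. The closest setting to ours is that of [19], which considers sums of arbitrary ridge functions under the uniform measure on a cube.

- **Can the error be computed, rather than bounded?** For random features and neural tangent features, Ghorbani, Mei, Misiakiewicz and Montanari [10] showed that the error is asymptotically a staircase function of $\log m/\log d$. Those models are linear. We know of no analogous formula when all weights are optimized.

We obtain such a formula. For the functions studied here, a network with $d^k\ll m\ll d^{k+1}$ captures exactly the tensor products having *at most $k$ non-affine factors*, whatever their number of affine factors. The Neumann condition bends affine functions, so the solution generated by one neuron contains products with any number of non-affine factors. Hence the first question has a negative answer, and we find the exact cost of each level of accuracy.

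Several tools are borrowed. The limit space is the Fock space of the theory of symmetric statistics [7]. The inverse Laplacian is written as an integral of tensor products, as in [11]. The low rank of the derivatives of a sum of ridge functions underlies the method of partial derivatives [14] and the score function method [12]. The passage from approximation to training time follows [18]. What makes an exact computation possible is Proposition 1, a sparsity inequality valid for all two-layer networks.

Section 2 contains the setting and the main results, which are proved in Section 3. Section 4 gives some numerical values.

**Notation.** The Euclidean norm is $|\cdot|$ and the maximum norm is $|\cdot|_\infty$. We write $a_d\ll b_d$ if $a_d/b_d\to0$. Functions are complex-valued unless otherwise stated. All limit statements also hold along subsequences of dimensions.

## 2 Preliminaries

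### 2.1 Problem setting

Let $\Omega=[0,1]^d$. For $f\in L^2(\Omega)$, let $u_f$ be the solution with zero mean of
$$-\Delta u_f=f-\int_\Omega f\quad\text{in }\Omega,\qquad \partial_nu_f=0\quad\text{on }\partial\Omega .$$
We use the $L^2$ norm and the energy norm,
$$\|v\|_0^2=\int_\Omega|v|^2,\qquad \|v\|_1^2=\int_\Omega|\nabla v|^2+\Big|\int_\Omega v\Big|^2 ,$$
with inner products $\langle\cdot,\cdot\rangle_s$ and distances $\operatorname{dist}_s$, $s\in\{0,1\}$. The excess energy minimized in [6] is $\frac12\|v-u_f\|_1^2$. In every dimension, $\|v\|_0\le\|v\|_1$ and $\|u_f\|_1\le\|f\|_0/\pi$.

Let $\phi_0=1$ and $\phi_p(y)=\sqrt2\cos(\pi py)$ for $p\ge1$. Their tensor products form an orthonormal basis of Neumann eigenfunctions. The Neumann heat semigroup is denoted by $e^{t\Delta}$.

The normalized affine function on $[0,1]$ and its evolution are
$$\ell(y)=\sqrt{12}\,\big(y-\tfrac12\big),\qquad \ell_t=e^{t\Delta}\ell .$$
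Our formulas involve
$$\varrho(t)=\langle \ell_t,\ell\rangle_0=\frac{96}{\pi^4}\sum_{p\text{ odd}}\frac{e^{-\pi^2p^2t}}{p^4},\qquad \kappa(t,t')=\varrho(t+t')-\varrho(t)\varrho(t').$$
We have $\varrho(t)=\mathbb E e^{-t\Lambda}$ for a non-constant random variable $\Lambda\ge\pi^2$. So $\kappa(t,t')$ is the covariance of two strictly decreasing functions of $\Lambda$, and $\kappa(t,t')>0$ for $t,t'>0$.

### 2.2 Two-layer neural networks

**Definition 1.** The set $\mathcal R_m$ is the closure in $L^2(\Omega)$ of the set of functions
$$\sum_{l=1}^m\chi_l(\omega_l\cdot x),\qquad \omega_l\in\mathbb R^d,\quad \chi_l\in C^\infty(\mathbb R).$$

It contains every sum of $m$ square-integrable ridge functions. Each neuron may thus have its own activation function, and no bound is imposed on the weights.

We also consider the infinite width networks of [6]. Let $\sigma$ be their regularized hat function $\sigma_{H,\tau}$, with $\tau\ge1$ fixed. We only use that it is real, smooth, nonzero and supported in $[-2,2]$. A probability measure $\mu$ on parameters $(c,a,\omega,b)$, with $|\omega|=1$, represents the function
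$$P_\tau(\mu)(x)=\int\big[c+a\,\sigma(\omega\cdot x+b)\big]\,d\mu .$$
Problem 1 of [6] is to minimize $\|P_\tau(\mu)-u_f\|_1$ over the measures supported in
$$K_r=[-2r,2r]\times[-4r,4r]\times S^{d-1}\times[-\sqrt d-2,\sqrt d+2].$$
Their gradient curve [6, Theorem 5] transports a compactly supported $\mu(0)$ along the negative parameter gradient of $\langle P_\tau(\mu(t))-u_f,\;c+a\sigma(\omega\cdot x+b)\rangle_1$.

We use Maurey's sampling lemma [1] in the following form. If $X$ is a square-integrable random vector in a Hilbert space, then some average of $M$ of its values lies within $(\mathbb E\|X\|^2/M)^{1/2}$ of $\mathbb EX$.

### 2.3 Barron sources

**Definition 2.** The Barron ball is
$$\mathcal A_d=\Big\{x\mapsto\int_{\mathbb R^d}e^{\mathrm i\xi\cdot x}\,d\nu(\xi)\ :\ \nu\text{ a complex measure},\ |\nu|(\mathbb R^d)\le1\Big\}.$$

It contains the sums $\sum_pc_p\prod_i\cos(\pi p_ix_i)$ with $\sum_p|c_p|\le1$, which are the sources of [6, 13]. It also contains every hat neuron $(1-|\omega\cdot x+b|)_+$, since the hat function is the Fourier transform of a probability density. Every $f\in\mathcal A_d$ satisfies $\operatorname{dist}_0(f,\mathcal R_m)\le m^{-1/2}$. For the cosine sums, the same bound holds for $u_f$.

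### 2.4 Main results

#### 2.4.1 A source made of one neuron

For a unit vector $w$, put $Z_w(x)=\sum_iw_i\ell(x_i)$. We consider sequences of directions $w=w^d\in S^{d-1}$ which are spread over the coordinates.

**Hypothesis 1.** $\displaystyle\lim_{L\to\infty}\limsup_{d\to\infty}\sum_{i:\,|w_i|>L/\sqrt d}w_i^2=0.$

This implies $|w|_\infty\to0$. It holds for $w=(1,\dots,1)/\sqrt d$. By the law of large numbers, it also holds almost surely for the normalized initial segments of a standard Gaussian sequence.

Let $g:\mathbb R\to\mathbb C$ be continuous with polynomial growth. Write $g=\sum_ng_n\mathrm{He}_n/\sqrt{n!}$ for its expansion in the orthonormal Hermite polynomials of the standard Gaussian measure.

**Theorem 1.** *Assume Hypothesis 1, and let $u_d$ be the solution with source $g(Z_w)$. For $s\in\{0,1\}$ and $k\ge0$ there is a number $e^s_k(g)$, independent of the directions, such that*
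$$\lim_{d\to\infty}\operatorname{dist}_s(u_d,\mathcal R_{m_d})=e_k^s(g)\qquad\text{whenever }d^k\ll m_d\ll d^{k+1}.$$
*In the $L^2$ norm,*
$$e_k^0(g)^2=\sum_{n>k}|g_n|^2\sum_{j=k+1}^n\binom nj\int_0^\infty\!\!\int_0^\infty\big(\varrho(t)\varrho(t')\big)^{n-j}\kappa(t,t')^j\,dt\,dt'. \tag{1}$$
*The number $e_k^1(g)\ge e^0_k(g)$ is the value of the least squares problem (7) below. Both numbers tend to $0$ as $k\to\infty$, and they vanish if and only if $g$ is a polynomial of degree at most $k$.*

*If $k\ge1$ and $e_k^s(g)<\varepsilon<e^s_{k-1}(g)$, then the least width giving error $\varepsilon$ lies between $cd^k$ and $Cd^k$ for large $d$, with $c,C>0$ independent of $d$.*

In particular, if the source is one ReLU or one hat neuron, no network of polynomial width has an error tending to zero.

#### 2.4.2 The whole Barron ball

Define
$$E_k^2=\sup_{\lambda>0}\int_0^\infty\!\!\int_0^\infty e^{-\lambda(1-\varrho(t)\varrho(t'))}\sum_{j>k}\frac{(\lambda\kappa(t,t'))^j}{j!}\,dt\,dt' \tag{2}$$
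and
$$\gamma^2=\sup_{t>0}\theta(t),\qquad \theta(t)=\frac{\varrho(2t)-\varrho(t)^2}{1-\varrho(t)^2}.$$

**Theorem 2.** *If $d^k\ll m_d\ll d^{k+1}$, then*
$$\lim_{d\to\infty}\ \sup_{f\in\mathcal A_d}\operatorname{dist}_0(u_f,\mathcal R_{m_d})=E_k .$$
*Moreover $0<\gamma<1$, $\ 0<E_k\le\pi^{-2}\gamma^k$ and $E_k^{1/k}\to\gamma$.*

For $E_k<\varepsilon<E_{k-1}$, the width needed for all Barron sources therefore has exact order $d^k$, and $k\sim\log\varepsilon/\log\gamma$ as $\varepsilon\to0$.

The next result is a lower bound valid in finite dimension.

**Theorem 3.** *There is a universal $c>0$ with the following property. Let $q$ be even, $2\le q\le cd$, and let $f=\cos\big(\sqrt{q/d}\,\sum_i\ell(x_i)\big)\in\mathcal A_d$. Then*
$$\operatorname{dist}_0(u_f,\mathcal R_m)\ge c^q\qquad\text{for all }m\le(cd/q)^q .$$
*If $u_f$ is the integral of ridge functions of $L^2$ norm at most $1$ against a complex measure, then this measure has total variation at least $(cd/q)^{q/2}$.*

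With $q$ close to $cd/4$, the Barron norm of $u_f$ is exponential in $d$. The bound for cosine norms recalled in [6, Theorem 2] is linear in $d$.

#### 2.4.3 Link with infinite width networks

**Theorem 4.** *Take $u_d$ as in Theorem 1, with $g$ real.*

*(i) If $r_d=d^{\alpha/2}$ with $k<\alpha<k+1$, then*
$$\lim_{d\to\infty}\ \inf_{\mu(K_{r_d})=1}\|P_\tau(\mu)-u_d\|_1=e_k^1(g).$$

*(ii) Let $\mu_d(t)$ be gradient curves with $\int(a^2+c^2)\,d\mu_d(0)\le1$. If $t_d\ll d^{k+1}$, then*
$$\liminf_{d\to\infty}\|P_\tau(\mu_d(t_d))-u_d\|_1\ge e^1_k(g).$$

#### 2.4.4 Permutation-invariant functions

The mechanism is not specific to the Poisson equation. Let $\mathcal V_k\subset L^2(\Omega)$ be the closed span of the products of Legendre polynomials in which at most $k$ factors have degree at least $2$.

**Theorem 5.** *If $d^k\ll m_d\ll d^{k+1}$, then*
$$\sup_u\big|\operatorname{dist}_0(u,\mathcal R_{m_d})-\operatorname{dist}_0(u,\mathcal V_k)\big|\longrightarrow0 ,$$
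*where $u$ ranges over the functions with $\|u\|_1\le1$ that are invariant under permutations of the coordinates.*

## 3 The limit of infinite dimension

### 3.1 A sparsity inequality

Call *bump* a probability density $\beta$ which is the fourth power of a real function in $C_c^\infty(0,1)$. Then $\beta'$ and $\beta''$ vanish where $\beta$ does, and $(\beta')^2/\beta$ and $(\beta'')^2/\beta$ are bounded on $\{\beta>0\}$.

**Proposition 1.** *To each bump $\beta$ one can attach a constant $C(\beta)$ such that the following holds. Let $B_1,\dots,B_q$ be disjoint subsets of $\{1,\dots,d\}$, let $\beta_1,\dots,\beta_q$ be bumps, and let $Y\in L^2(\Omega)$ depend only on the coordinates outside $\bigcup_jB_j$. Then, for all $v\in\mathcal R_m$,*
$$\sum_{\mathbf i\in B_1\times\dots\times B_q}\Big|\int_\Omega v\,Y\prod_{j=1}^q\beta_j''(x_{i_j})\,dx\Big|\le\Big(\prod_{j=1}^qC(\beta_j)\Big)\sqrt m\,\|v\|_0\|Y\|_0. \tag{3}$$

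Thus these coefficients of $v$ behave as if only $O(m)$ of them were nonzero.

*Proof.* By continuity we may assume that $v=\sum_{l\le m}\chi_l(\omega_l\cdot x)$ with smooth $\chi_l$.

*Step 1: a random restriction.* Put $\eta_j=1/(2\max\beta_j)$. We draw a set $I$ and a point $x$, independently for each coordinate.

- For $i\in B_j$, with probability $\eta_j$, put $i$ in $I$ and draw $x_i$ with density $\beta_j$.
- Otherwise, draw this $x_i$ with density $(1-\eta_j\beta_j)/(1-\eta_j)$.
- For $i\notin\bigcup_jB_j$, draw $x_i$ uniformly.

Then $x$ is uniform on $\Omega$. Let $\mathcal G$ be the $\sigma$-field generated by $I$ and $(x_i)_{i\notin I}$, and let $I_j=I\cap B_j$. Given $\mathcal G$, the vector $x_I$ has the smooth, compactly supported density $D=\prod_j\prod_{i\in I_j}\beta_j(x_i)$.

For $\mathbf i,\mathbf i'\in I_1\times\dots\times I_q$, write $\partial_{\mathbf i}=\partial_{i_1}\cdots\partial_{i_q}$ and define the $\mathcal G$-measurable matrix
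$$M_{\mathbf i\mathbf i'}=\int v\;\partial_{\mathbf i}\partial_{\mathbf i'}D\;dx_I .$$

*Step 2: the rank.* Integration by parts gives
$$M_{\mathbf i\mathbf i'}=\sum_{l=1}^m\Big(\prod_j\omega_{l,i_j}\Big)\Big(\prod_j\omega_{l,i'_j}\Big)\int\chi_l^{(2q)}(\omega_l\cdot x)\,D\,dx_I .$$
Hence $M$ has rank at most $m$.

*Step 3: the Frobenius norm.* We have $M_{\mathbf i\mathbf i'}=\mathbb E\big[v\prod_jH^j_{i_ji'_j}\,\big|\,\mathcal G\big]$, where
$$H^j_{ii}=\frac{\beta_j''}{\beta_j}(x_i),\qquad H^j_{ii'}=\frac{\beta_j'}{\beta_j}(x_i)\,\frac{\beta_j'}{\beta_j}(x_{i'})\quad(i\ne i').$$
Both quotients have mean zero under $\beta_j$. So the $H^j_{ii'}$ attached to different sets $\{i,i'\}$ are conditionally orthogonal. The map $(c_{ii'})\mapsto\sum c_{ii'}H^j_{ii'}$, from $\ell^2$ to the conditional $L^2$ space, therefore has squared norm at most
$$\Lambda_j=\max\Big\{2\Big(\int\frac{(\beta_j')^2}{\beta_j}\Big)^2,\ \int\frac{(\beta_j'')^2}{\beta_j}\Big\}.$$
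The adjoint of the tensor product of these $q$ maps sends $v$ to $M$. Hence
$$\|M\|_F^2\le\Big(\prod_j\Lambda_j\Big)\,\mathbb E\big[|v|^2\,\big|\,\mathcal G\big].$$

*Step 4: the diagonal.* The sum $\sum_{\mathbf i}|M_{\mathbf i\mathbf i}|$ is at most the nuclear norm of $M$, which is at most $\sqrt m\,\|M\|_F$ by Step 2.

Fix $\mathbf i\in B_1\times\dots\times B_q$. Conditionally on the event $\{i_1,\dots,i_q\in I\}$, the coordinate $x_{i_j}$ has density $\beta_j$ and all other coordinates are uniform. Since $Y$ is $\mathcal G$-measurable,
$$\mathbb E\big[\mathbf 1_{\{i_1,\dots,i_q\in I\}}\,Y M_{\mathbf i\mathbf i}\big]=\Big(\prod_j\eta_j\Big)\int_\Omega v\,Y\prod_j\beta_j''(x_{i_j})\,dx .$$
Sum the moduli over $\mathbf i$, then use Step 3 and the Cauchy–Schwarz inequality. This gives (3) with $C(\beta_j)=\Lambda_j^{1/2}/\eta_j$. ∎

### 3.2 The limit space

Let $\mathcal H$ be the space of functions in $L^2(0,1)$ with zero mean. For $s\in\{0,1\}$, let $\Gamma^s$ be the Hilbert space of sequences $F=(F_n)_{n\ge0}$, with $F_0\in\mathbb C$ and $F_n\in\mathcal H^{\otimes n}$ a symmetric function of $n$ variables, such that
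$$\|F\|_s^2=\sum_{n\ge0}\frac{\|F_n\|_s^2}{n!}<\infty .$$
We call $F_n$ the level $n$ of $F$. For $w\in S^{d-1}$, put
$$J_wF(x)=\sum_{S\subset\{1,\dots,d\}}\Big(\prod_{i\in S}w_i\Big)F_{|S|}(x_S).$$

Different sets $S$ involve different Neumann eigenfunctions. So the terms are orthogonal in both norms, and
$$\|J_wF\|_s^2=\sum_n\pi_n(w)\frac{\|F_n\|_s^2}{n!},\qquad 1-\binom n2|w|_\infty^2\le\pi_n(w)\le1 . \tag{4}$$
Here $\pi_n(w)$ is the probability that $n$ independent indices with law $(w_i^2)_i$ are distinct.

The map $J_w$ commutes with the Neumann Laplacian, which acts on $\Gamma^0$ level by level. Its adjoint $J_w^*$ is therefore the same for $s=0$ and $s=1$, and is a contraction in both norms. By (4), $J_w^*J_w$ tends strongly to the identity when $|w|_\infty\to0$.

For $\varphi\in\mathcal H$, let $\operatorname{Exp}(\varphi)=(\varphi^{\otimes n})_{n\geq 0}$. Then
$$J_w\operatorname{Exp}(\varphi)=\prod_i\big(1+w_i\varphi(x_i)\big).$$

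**Lemma 1.** *Assume $|w|_\infty\to0$. Let $\varphi\in\mathcal H\cap C^1([0,1])$ be real, and write $e^{\mathrm iw_i\varphi}=\nu_i(1+\psi_i)$ with $\nu_i\in\mathbb C$ and $\psi_i\in\mathcal H$. Then $|\nu_i|\le1$, $\ \prod_i\nu_i\to e^{-\|\varphi\|_0^2/2}$, and*
$$\Big\|\prod_i\big(1+\psi_i(x_i)+w_ih(x_i)\big)-J_w\operatorname{Exp}(\mathrm i\varphi+h)\Big\|_1\to0$$
*uniformly for $h$ in bounded subsets of $\mathcal H\cap H^1$.*

*Proof.* The number $\nu_i$ is the mean of $e^{\mathrm iw_i\varphi}$. Taylor's formula gives
$$\nu_i=1-\tfrac12w_i^2\|\varphi\|_0^2+O(|w_i|^3),\qquad \|\psi_i-\mathrm iw_i\varphi\|_1=O(w_i^2).$$
The claims on $\nu_i$ follow.

For $\mathbf h\in(\mathcal H\cap H^1)^d$, put $\|\mathbf h\|^2=\sum_i\|h_i\|_1^2$ and $\Psi(\mathbf h)=\prod_i(1+h_i(x_i))$. Then
$$\|\Psi(\mathbf h)\|_1^2=1+\sum_i\|h_i\|_1^2\prod_{i'\ne i}\big(1+\|h_{i'}\|_0^2\big)\le1+\|\mathbf h\|^2e^{\|\mathbf h\|^2}.$$
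The map $\Psi$ is polynomial. By Cauchy's estimate on complex lines, it is Lipschitz on each ball, with a constant independent of $d$. The two products in the statement are values of $\Psi$ at bounded arguments whose distance is $O\big((\sum_iw_i^4)^{1/2}\big)=O(|w|_\infty)$. ∎

**Lemma 2.** *Let $g$ be as in Section 2.4.1, and let $G_n=\sqrt{n!}\,g_n\,\ell^{\otimes n}$. If $|w|_\infty\to0$, then $\|g(Z_w)-J_wG\|_0\to0$.*

*Proof.* The map $g\mapsto G$ is an isometry from the Gaussian $L^2$ space into $\Gamma^0$. For $g(z)=e^{\mathrm iRz}$ we have $G=e^{-R^2/2}\operatorname{Exp}(\mathrm iR\ell)$, and the claim is Lemma 1 with $\varphi=R\ell$ and $h=0$.

Finite combinations $\tilde g$ of these exponentials are dense in the Gaussian $L^2$ space. By Lindeberg's theorem, $Z_w$ tends in law to a standard Gaussian variable, and by Hoeffding's inequality all its moments stay bounded. So $\|(g-\tilde g)(Z_w)\|_0$ tends to the Gaussian norm of $g-\tilde g$. Since $J_w$ is a contraction, the general case follows. ∎

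### 3.3 Identification of the reachable subspace

Let $P$ be the orthogonal projection of $\mathcal H$ onto $\mathbb C\ell$, and let $Q=1-P$. Define an orthogonal projection $\Pi_k$ of $\Gamma^0$ by
$$(\Pi_kF)_n=\sum_{S\subset\{1,\dots,n\},\ |S|\le k}\big(Q^{\otimes S}\otimes P^{\otimes S^c}\big)F_n ,$$
and put $\Gamma_k^s=\Gamma^s\cap\operatorname{Ran}\Pi_k$. This is the space of elements with at most $k$ non-affine factors.

**Theorem 6.** *Let $s\in\{0,1\}$ and $F\in\Gamma^s$. Assume that $|w|_\infty\to0$ and $\|u_d-J_wF\|_s\to0$. Put $\delta=\operatorname{dist}_s(F,\Gamma_k^s)$.*

*(i) If Hypothesis 1 holds and $m_d\ll d^{k+1}$, then $\liminf_d\operatorname{dist}_s(u_d,\mathcal R_{m_d})\ge\delta$.*

*(ii) For each $\varepsilon>\delta$ there is $C$ such that, for large $d$, some sum $v=\sum_lc_le^{\mathrm i\zeta_l\cdot x}$ with at most $Cd^k$ terms satisfies*
$$\|u_d-v\|_s\le\varepsilon,\qquad \sum_l|c_l|\le Cd^{k/2}.$$
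*Given a countable closed set $N\subset\mathbb R$, the norms $|\zeta_l|$ can be taken in a compact subset of $(0,\infty)\setminus N$ independent of $d$.*

*Proof of (i).* Let $v_d\in\mathcal R_{m_d}$ be such that $\|u_d-v_d\|_s$ has a finite limit $\delta'$ along a subsequence. Then $v_d$ is bounded. After a further extraction, $J_w^*v_d$ converges weakly in $\Gamma^s$ to some $V$. Since $J_w^*u_d\to F$, we get $\|F-V\|_s\le\delta'$. It remains to prove that $V\in\operatorname{Ran}\Pi_k$.

Put $q=k+1$ and fix $n\ge q$. Take real functions $h_1,\dots,h_n\in\mathcal H$, with $h_j=\beta_j''$ for $j\le q$, where the $\beta_j$ are bumps. Let $T$ be the element of level $n$ equal to the sum of the $n!$ permutations of $h_1\otimes\dots\otimes h_n$.

Assign each coordinate, independently and uniformly, to one of $n$ blocks $B_1,\dots,B_n$. Then
$$J_wT=\sum_{i_1,\dots,i_n\text{ distinct}}\ \prod_jw_{i_j}h_j(x_{i_j})=n^n\,\mathbb E\prod_{j=1}^nX_j,\qquad X_j=\sum_{i\in B_j}w_ih_j(x_i).$$
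For fixed blocks, the $X_j$ depend on disjoint sets of variables and $\|X_j\|_0\le\|h_j\|_0$.

Let $w'$ be obtained from $w$ by setting to zero the entries of modulus larger than $L/\sqrt d$. Replacing $w$ by $w'$ in $X_1,\dots,X_q$ changes the product by $O(|w-w'|)$ in $L^2$. Proposition 1 with $Y=\prod_{j>q}X_j$ then gives
$$|\langle v_d,J_wT\rangle_0|\le C\,\|v_d\|_0\Big(|w-w'|+L^q\sqrt{m_d/d^q}\Big),$$
where $C$ depends only on $h_1,\dots,h_n$. Let $d\to\infty$, then $L\to\infty$. We obtain
$$\langle V_n,\,h_1\otimes\dots\otimes h_n\rangle_0=\langle V,T\rangle_0=0. \tag{5}$$

The functions $\beta''$ span a dense subspace of $\operatorname{Ran}Q$. Indeed, they are orthogonal to affine functions. Conversely, bumps can serve as mollifiers, so a function orthogonal to every $\beta''$ has zero second derivative and is affine.

Thus (5) shows that $V_n$ is annihilated by applying $Q$ in each of its first $q$ variables. By symmetry, the same holds for any $q$ variables. Hence $\Pi_kV=V$.

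*Proof of (ii).* For $0\le q\le k$, integers $p_1,\dots,p_q\ge1$ and $R\in\mathbb R$, consider
$$V^R=\partial_{z_1}\cdots\partial_{z_q}\operatorname{Exp}\Big(\mathrm iR\ell+\sum_jz_j\phi_{p_j}\Big)\Big|_{z=0}=\sum_{n\ge q}(\mathrm iR)^{n-q}\,W_n .$$
Here $W_n$ has level $n$, and is a positive multiple of the symmetrization of $\phi_{p_1}\otimes\dots\otimes\phi_{p_q}\otimes\ell^{\otimes(n-q)}$. We keep only the values of $R$ such that
$$\Big(12R^2+\pi^2\sum_jp_j^2\Big)^{1/2}\notin N\cup\{0\}. \tag{6}$$
This excludes countably many values.

*The closed span of these vectors contains $\Gamma^s_k$.* The series is entire in $R$ with values in $\Gamma^1$. So a vector orthogonal to all the $V^R$ is orthogonal to all the $W_n$, and the closed span contains each $W_n$.

On the other hand, level $n$ of an element of $\Gamma_k^s$ has the form
$$\sum_{|S|\le k}V_S(x_S)\prod_{i\notin S}\ell(x_i),\qquad V_S\in\mathcal H^{\otimes S}.$$
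Each $V_S$ has finite norm $\|\cdot\|_s$, because $P$ acting on one variable is bounded on $H^1$. Truncating the cosine series of the $V_S$ and symmetrizing approximates this level by combinations of vectors $W_n$. This proves the claim.

Since $J_w$ is a contraction, it now suffices to approximate each $J_wV^R$, with error $o(1)$, by a sum of the required form. Apply Lemma 1 with $\varphi=R\ell$ and $h=\sum_jz_j\phi_{p_j}$, where $|z_j|\le1$. Cauchy's formula in $z$ gives $\|J_wV^R-v\|_1\to0$, where
$$v=\sum_{i_1,\dots,i_q\text{ distinct}}\ \prod_{j=1}^qw_{i_j}\phi_{p_j}(x_{i_j})\prod_{i\notin\{i_1,\dots,i_q\}}\nu_i^{-1}e^{\mathrm iRw_i\ell(x_i)} .$$
This is a sum of at most $(2d)^q$ plane waves. The sum of the moduli of its coefficients is at most $C(\sum_i|w_i|)^q\le Cd^{q/2}$. The norms of its frequencies tend uniformly to the number in (6). ∎

### 3.4 Proof of Theorem 1

Let $G$ be as in Lemma 2. Define $U_0=0$ and
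$$U_n=(-\Delta)^{-1}G_n=\sqrt{n!}\,g_n\int_0^\infty\ell_t^{\otimes n}\,dt\qquad(n\ge1).$$
Then $U\in\Gamma^1$, and $J_wU$ is the solution with source $J_wG$. By Lemma 2, $\|u_d-J_wU\|_1\to0$. Theorem 6 gives the limit, with
$$e_k^s(g)=\min_{V\in\Gamma_k^s}\|U-V\|_s . \tag{7}$$

For $s=0$, this equals $\|(1-\Pi_k)U\|_0$. Formula (1) follows from
$$\langle P\ell_t,P\ell_{t'}\rangle_0=\varrho(t)\varrho(t'),\qquad \langle Q\ell_t,Q\ell_{t'}\rangle_0=\kappa(t,t').$$

The space $\Gamma_k^s$ contains all elements of levels at most $k$. So $e_k^s(g)\to0$, and $e_k^s(g)=0$ if $g$ is a polynomial of degree at most $k$. Otherwise (1) is positive, because $\kappa>0$.

In the last assertion, the upper bound is Theorem 6(ii). A width $o(d^k)$ along a subsequence would contradict Theorem 6(i) applied with $k-1$. ∎

### 3.5 Proof of Theorem 2

For $g(z)=e^{\mathrm iRz}$ and $\lambda=R^2$, we have $|g_n|^2=e^{-\lambda}\lambda^n/n!$. Summing over $n$ turns (1) into the integral in (2). Hence $E_k=\sup_Re_k^0(e^{\mathrm iR\,\cdot})$, and Theorem 1 shows that the lower limit is at least $E_k>0$. We now prove the reverse inequality.

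*Step 1: reduction to plane waves.* Put $f_\xi=\prod_ie^{\mathrm i\xi_i\ell(x_i)}$. Up to a factor of modulus one, every plane wave has this form. By Maurey's lemma, for $f\in\mathcal A_d$,
$$\operatorname{dist}_0(u_f,\mathcal R_{Mm})\le M^{-1/2}+\sup_\xi\operatorname{dist}_0(u_{f_\xi},\mathcal R_m).$$
Since $M$ is arbitrary, it suffices to prove that
$$\limsup_d\operatorname{dist}_0(u_{f_{\xi^d}},\mathcal R_{m_d})\le E_k$$
for every sequence $\xi^d\in\mathbb R^d$ and every $m_d\gg d^k$. We may pass to subsequences.

*Step 2: large frequencies.* Suppose $|\xi^d|\to\infty$. Let $p_1,\dots,p_d$ be independent random integers with
$$\mathbb P(p_i=p)=|\langle e^{\mathrm i\xi^d_i\ell},\phi_p\rangle_0|^2 ,$$
and let $\Lambda=\pi^2\sum_ip_i^2$. Then $\|u_{f_{\xi^d}}\|_0^2=\mathbb E[\Lambda^{-2};\Lambda>0]$.

If $|\xi^d|_\infty\to\infty$, then $\max_ip_i\to\infty$ in probability, by the Riemann–Lebesgue lemma. If $|\xi^d|_\infty\le L$, then
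$$\mathbb P(p_i\ne0)=1-\Big(\frac{\sin\sqrt3\,\xi_i^d}{\sqrt3\,\xi^d_i}\Big)^2\ge c_L(\xi_i^d)^2 ,$$
and the number of nonzero $p_i$ tends to infinity in probability. In both cases $\|u_{f_{\xi^d}}\|_0\to0$.

*Step 3: bounded frequencies.* Suppose $|\xi^d|$ is bounded. Order the coordinates so that $|\xi_i^d|$ is nonincreasing in $i$. Extract a subsequence along which $\xi_i^d\to\xi_i$ for every $i$. The limit is square-summable.

Choose $n_d\to\infty$ so slowly that $\sum_{i\le n_d}|\xi_i^d-\xi_i|^2\to0$. The vector $(\xi_i^d)_{i>n_d}$ tends to zero in maximum norm, and we may assume that its Euclidean norm tends to some $R$.

Fix $\eta>0$. For a fixed, large enough $n_0$, the vector $\xi^d$ lies within $\eta+o(1)$ of a vector
$$(\xi_1,\dots,\xi_{n_0},Rw),\qquad w\in S^{d-n_0-1},\quad |w|_\infty\to0.$$
Note that $\|f_\xi-f_{\xi'}\|_0\le|\xi-\xi'|$. By Lemma 2, $f_{\xi^d}$ is therefore within $2\eta+o(1)$ in $L^2$ of a finite sum
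$$\sum_pc_p\,\Phi_p\otimes J_wG,\qquad \sum_p|c_p|^2\le1,\qquad G=e^{-R^2/2}\operatorname{Exp}(\mathrm iR\ell).$$
The $\Phi_p$ are orthonormal cosine eigenfunctions on $[0,1]^{n_0}$, with eigenvalues $\mu_p\ge0$. Neither they nor the $c_p$ depend on $d$.

The corresponding solution is $\sum_pc_p\,\Phi_p\otimes J_wU^p$, where $U^p_n=(\mu_p-\Delta)^{-1}G_n$, except that $U_0^p=0$ when $\mu_p=0$. The quantity $\|(1-\Pi_k)U^p\|_0^2$ is given by (1) with an extra factor $e^{-\mu_p(t+t')}$ in the integrand. That integrand is nonnegative, so
$$\|(1-\Pi_k)U^p\|_0\le E_k.$$

By Theorem 6(ii), each $J_wU^p$ lies within $E_k+\eta$ of a sum of $O(d^k)$ plane waves. Each $\Phi_p$ is a sum of at most $2^{n_0}$ plane waves. By the orthonormality of the $\Phi_p$,
$$\limsup_d\operatorname{dist}_0(u_{f_{\xi^d}},\mathcal R_{m_d})\le E_k+3\eta .$$
This proves the limit.

*Step 4: the rate.* We have $\theta>0$. Since $\varrho(2t)\le\varrho(t)$, we also have $\theta\le\varrho/(1+\varrho)\le\frac12$. Thus $0<\gamma<1$. Moreover $\theta(t)\le\varrho(2t)\le e^{-2\pi^2t}$.

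The integrand in (2) is $\langle T_t,T_{t'}\rangle_0$, where
$$T_t=e^{-\lambda/2}(1-\Pi_k)\operatorname{Exp}\big(\mathrm i\sqrt\lambda\,\ell_t\big).$$
With $y=\lambda(1-\varrho(t)^2)$, we get
$$\|T_t\|_0^2=e^{-y}\sum_{j>k}\frac{(\theta(t)y)^j}{j!}\le\theta(t)^{k+1}.$$
Hence $E_k\le\gamma^k\int_0^\infty\theta^{1/2}\,dt\le\pi^{-2}\gamma^k$.

Conversely, fix $t_0>0$. In (2), take $\lambda=(k+1)/(1-\varrho(t_0)^2)$, keep only the term $j=k+1$, and restrict $t$ and $t'$ to $[t_0,t_0+1/(k+1)]$. The functions $\varrho$ and $\log\kappa$ are Lipschitz there, uniformly in $k$. Stirling's formula gives
$$E_k^2\ge c(t_0)\,(k+1)^{-5/2}\,\theta(t_0)^{k+1}.$$
Since $t_0$ is arbitrary, $\liminf_k E_k^{1/k}\ge\gamma$. ∎

### 3.6 Proof of Theorem 3

Fix a bump $\beta$ supported in $(0,\frac12)$, and put $h(y)=\beta''(y)-\beta''(1-y)$. This function is odd about $\frac12$, and $\langle h,\phi_1\rangle_0\ne0$. So $\langle\ell_t,h\rangle_0\ne0$ for large $t$.

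Put $\delta=\sqrt{q/d}$, which is small if $c$ is small. By parity,
$$\langle e^{t\Delta}e^{\mathrm i\delta\ell},h\rangle_0=\mathrm i\,\vartheta(t),\qquad \vartheta(t)=\langle e^{t\Delta}\sin(\delta\ell),h\rangle_0=\delta\langle\ell_t,h\rangle_0+O(\delta^3).$$
The function $\vartheta$ is real, and $|\vartheta|\ge c_0\delta$ on a fixed time interval of length one. The mean $\nu$ of $e^{\mathrm i\delta\ell}$ is real and at least $e^{-\delta^2}$.

Choose $q$ disjoint blocks $B_j$ of size $n=\lfloor d/q\rfloor\ge d/(2q)$, and put
$$T=\prod_{j=1}^q\Big(n^{-1/2}\sum_{i\in B_j}h(x_i)\Big).$$
We have $u_f=\int_0^\infty(e^{t\Delta}f-\int f)\,dt$, and the heat semigroup acts on a product factor by factor. Since $q$ is even,
$$|\langle u_f,T\rangle_0|=n^{q/2}\,\nu^{d-q}\int_0^\infty\vartheta(t)^q\,dt\ge c_1^q .$$
On the other hand, Proposition 1, applied to the $2^q$ choices of $\beta$ or its reflection in each block, gives
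$$|\langle v,T\rangle_0|\le C_1^q\sqrt{m/n^q}\;\|v\|_0\qquad(v\in\mathcal R_m). \tag{8}$$
The constants $c_1$ and $C_1$ are universal.

If $\|u_f-v\|_0\le1$, then $\|v\|_0\le2$, and therefore
$$c_1^q\le\|h\|_0^q\,\|u_f-v\|_0+2C_1^q\sqrt{m/n^q}.$$
For $m\le(cd/q)^q$ and $c$ small, the last term is at most $c_1^q/2$. The first claim follows. For the second, integrate (8) with $m=1$ against the representing measure. Its total variation is at least $(c_1/C_1)^qn^{q/2}$. ∎

### 3.7 Proof of Theorem 4

*Lower bounds.* The norms $\|\sigma(\omega\cdot x+b)\|_1$ are bounded independently of $d$. Maurey's lemma gives
$$\operatorname{dist}_1(P_\tau(\mu),\mathcal R_{m+1})^2\le\frac Cm\int a^2\,d\mu .$$
Suppose $\int a^2d\mu_d\ll d^{k+1}$, and choose $m_d$ with $\int a^2d\mu_d\ll m_d\ll d^{k+1}$. Theorem 6(i) yields
$$\liminf_d\|P_\tau(\mu_d)-u_d\|_1\ge e_k^1(g). \tag{9}$$
This applies in (i), where $\int a^2d\mu\le16d^\alpha$.

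For (ii), put $v_t=P_\tau(\mu_d(t))$. Along the characteristics,
$$\dot c=-\langle v_t-u_d,1\rangle_1,\qquad \dot a=-\langle v_t-u_d,\sigma(\omega\cdot x+b)\rangle_1 .$$
Hence
$$\frac d{dt}\int(a^2+c^2)\,d\mu_d(t)=-2\langle v_t-u_d,v_t\rangle_1\le\tfrac12\|u_d\|_1^2 .$$
The right-hand side is bounded in $d$, so (9) applies at time $t_d$.

*Upper bound in (i).* The function $\hat\sigma(\rho)=\int\sigma(y)e^{-\mathrm i\rho y}dy$ is entire and not identically zero. Fix $\varepsilon>e_k^1(g)$, and apply Theorem 6(ii) with $N$ the set of its real zeros.

For each frequency $\zeta$ obtained, put $\rho=|\zeta|$, $\omega=\zeta/\rho$ and $y=\omega\cdot(x-\bar x)$, where $\bar x$ is the centre of $\Omega$. The function
$$\frac1{\hat\sigma(\rho)}\int_{-\log d}^{\log d}\sigma(y-b)\,e^{\mathrm i\rho b}\,db$$
equals $e^{\mathrm i\rho y}$ for $|y|\le\log d-2$. It is bounded, together with its derivative, uniformly in $d$ and $\zeta$. By Hoeffding's inequality, the rest of $\Omega$ has measure at most $2e^{-2(\log d-2)^2}$.

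Substituting these functions for the plane waves therefore changes $v$ by $o(1)$ in the energy norm. Taking the real part does not increase the distance to $u_d$. We obtain a superposition of neurons with total variation $A=O(d^{k/2}\log d)$ and biases of modulus at most $\frac12\sqrt d+\log d$. It equals $P_\tau(\mu)$ for a probability measure carried by $\{c=0,\ a=\pm A\}$. For large $d$, this measure is supported in $K_{r_d}$. ∎

### 3.8 Proof of Theorem 5

Take $w=(1,\dots,1)/\sqrt d$ and any sequence of symmetric functions with $\|u_d\|_1\le1$. Grouping the cosine series of $u_d$ according to the set of active variables gives $u_d=J_wF^d$, with $F_n^d=0$ for $n>d$.

The part of $u_d$ with eigenvalues above $L$ has $L^2$ norm at most $L^{-1/2}$. The part of $F^d$ with eigenvalues at most $L$ lies in a finite-dimensional space independent of $d$, and it is bounded by (4). A diagonal extraction gives $F\in\Gamma^1$ such that $\|u_d-J_wF\|_0\to0$ along a subsequence.

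By Theorem 6, $\operatorname{dist}_0(u_d,\mathcal R_{m_d})\to\|(1-\Pi_k)F\|_0$. By (4),
$$\operatorname{dist}_0(J_wF,\mathcal V_k)=\|J_w(1-\Pi_k)F\|_0$$
has the same limit. Since every subsequence has a further subsequence of this kind, the supremum in the statement tends to zero. ∎

## 4 Numerical values

The values in this section come from the formulas above and are not used in the proofs.

### 4.1 The first step of the staircase

For $g(z)=z$, the solution is a sum of $d$ cubic polynomials in one variable. Formula (1) gives
$$e_0^0(g)^2=\frac{17}{1680}-\frac1{100}=\frac1{8400},\qquad\text{while}\qquad\|u_d\|_0^2=\frac{17}{1680}.$$
One neuron achieves a relative error of about $11\%$. In the limit, $o(d)$ neurons do no better, whereas $d$ ridge functions give the exact solution.

### 4.2 The cost of one digit

Evaluating $\varrho$ gives the following values.

| $t$ | $0.0060$ | $0.0078$ | $0.0100$ |
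|---|---|---|---|
| $\theta(t)$ | $0.0236$ | $0.0239$ | $0.0236$ |

Numerically, $\gamma\approx0.154$. At high accuracy, each further decimal digit for all Barron sources thus multiplies the width by about $d^{1.23}$.

## 5 Conclusion

For the Poisson–Neumann problem on the cube, the dimension-free accuracy of two-layer networks depends on the source being summable in the cosine basis. For a typical single neuron, and for the full Barron ball, the optimal error follows an explicit staircase in $\log m/\log d$. No choice of weights or activation functions improves on it. Infinite width does not avoid it either, because the cost reappears in the size of the output weights and in the training time.

Some questions remain. The exact limits are taken with $k$ fixed, and only the lower bound of Theorem 3 is uniform in $k$. At the critical widths $m\sim\alpha d^k$, we do not determine the error as a function of $\alpha$. Finally, Theorem 4(ii) is only a lower bound: we do not prove that the gradient curve reaches the level $e_k^1(g)$ in time close to $d^k$.
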